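\documentclass[11pt, a4paper]{amsart}

\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\inp}[2]{\left\langle #1,\,#2\right\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}
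\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\An}{An}

\title[Low-Rank Approximability without a Spectral Gap]{Low-Rank Approximability without a Spectral Gap for Ground States of Convex Anharmonic Crystals in Two or More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Low-Rank Approximation, Projected Entangled Pair States, Anharmonic Crystal, Gapless Ground State, Conditional Mutual Information}
\subjclass[2020]{46N50 (primary), 41A63, 82B10 (secondary)}

\begin{document}

\begin{abstract}
We consider Schr\"odinger operators for $d$ particles attached to the sites of a cube in $\Z^D$, $D\geq 2$. The potential has finite range, and its Hessian is comparable, from above and below, to the lattice Laplacian plus a mass term that may vanish. We show that the ground state is approximated in $L^2$ to accuracy $\eps$ by a Projected Entangled Pair State (PEPS) on the same lattice with ranks polynomial in $d/\eps$. The interactions are unbounded, the anharmonicity need not be small, and no spectral gap is assumed. In particular, the result covers crystals with acoustic phonons. For scalar particles with ferromagnetic coupling, arbitrary convex one-site potentials that are bounded below may be added. The ranks then also depend polynomially on the zero-point energy.

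The proof has two parts. We first show that a positive function has a network approximation of polynomial rank if it is a marginal of a Markov field on a graph of bounded degree whose conditional R\'enyi mutual informations are at most logarithmic. We then bound this information for the path measure of the crystal by a constant, on all length scales. The result concerns the existence of an approximation and does not provide an algorithm.
\end{abstract}

\maketitle

\section{Introduction}
Which eigenfunctions of a Schr\"odinger operator for $d$ particles can be stored in a tensor network whose ranks grow only polynomially in $d$? For particles arranged in a chain, where the network is a Matrix Product State (MPS) or Tensor Train (TT), much is known. A spectral gap suffices for spin chains \cite{Hastings, AKLV}. Ali \cite{Ali} raised the question for unbounded Hamiltonians. He factorized the ground state projection of gapped chains with bounded interactions and, under further assumptions, obtained an area law. Area laws for several classes of gapped bosonic chains followed in \cite{Abrahamsen, KK}. See \cite{GMSU} for related results on linear equations.

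The last question in \cite{Ali} concerns lattices of dimension $D\geq2$, where the natural networks are Projected Entangled Pair States (PEPS) \cite{VC}. Here an area law does not imply approximability \cite{GE}, although it gives an approximation of local observables \cite{Huang}. Global approximability of ground states is one of the basic problems of the subject \cite{Open}.

Several answers are available. In \cite{Molnar}, ranks $d^{O(\log d)}$ are obtained for spin systems under a polynomial bound on the density of states. The recent preprint \cite{OpenAI} gives polynomial ranks for gapped Hamiltonians with finite-dimensional sites on the square lattice. In \cite{CT}, efficient PEPS are constructed for critical free fermions and for chiral topological states. There are also gapless Hamiltonians that are built to have a given PEPS as their ground state \cite{VWPC}. Apart from such constructions, we know of no polynomial bound for interacting gapless systems with $D\geq2$.

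We prove such a bound for anharmonic crystals. A typical case is
\begin{align*}
H=-\frac12\Delta+\sum_{\{i,j\}}w_{ij}(x_i-x_j),\qquad \mathbb I\leq\nabla^2w_{ij}\leq\kappa\mathbb I,
\end{align*}
where $x_i\in\R^\nu$, the sum runs over the bonds of a clamped cube with $d=L^D$ sites, and $\kappa$ is arbitrary. The gap of this operator is $O(1/L)$. Our main result (Theorem \ref{thm:main}) states that, for every $D\geq2$, its ground state is within $L^2$-distance $\eps$ of a PEPS of rank
\begin{align*}
r\leq (d/\eps)^{C},\qquad C=C(D,\nu,\kappa).
\end{align*}
The theorem covers all finite-range potentials whose Hessian is comparable to the lattice Laplacian plus a mass term, uniformly as the mass tends to zero. It also covers the lattice $\varphi^4$ model with nonnegative bare mass at any fixed coupling. The precise conditions are in Assumption \ref{ass:op}.

We do not pass through entanglement entropy. We write the ground state as a path integral and cut space-time into cells whose size is proportional to their distance from time zero. This is the geometry of tensor network renormalization \cite{EV}. The integral over each cell is then replaced by a sum over polynomially many random samples. Independent samples would not do, since adjacent cells share a large amount of information along their common face. We therefore draw the samples of a cell conditionally on those of some of its neighbors. What remains to be paid for is the information between a cell and the cells at a distance comparable to its size. Theorem \ref{thm:criterion} makes this a general criterion for approximability, and Proposition \ref{prop:info} verifies it for crystals.

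Several ingredients come from other fields. Averaging over all combinations of samples is the idea of tensor Monte Carlo and product-form estimators \cite{Aitchison, KCJ}. Samples indexed by other samples are the superposition codebooks of information theory \cite{Cuff}. Conditional decoupling of classical measures was used to bound entanglement in \cite{GOS, AW}. Our information bound uses the coupling of Langevin dynamics from \cite{FS}, together with the alternation of Caccioppoli and Poincar\'e inequalities known from hierarchical matrices \cite{BH}. The embedding of a multiscale network into the lattice follows \cite{BKE}. To our knowledge, the criterion, the information bound and the resulting approximation theorem are new.

The paper is organized as follows. Section \ref{sec:notation} fixes notation. Section \ref{sec:info} relates conditional information to approximability. Section \ref{sec:ground} introduces the class of Hamiltonians, bounds the information in their path measures and concludes with the main theorem. Section \ref{sec:summary} reviews the argument and its limitations.

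\section{Notation}\label{sec:notation}
Let $\Lambda=\{0,\ldots,L-1\}^D$ with $L\geq2$, and let $d=L^D$ be the number of particles. We regard $\Lambda$ as a graph with nearest neighbor edges. Each site $i$ carries a variable $x_i\in\R^\nu$, and $\|\cdot\|$ denotes the norm of $L^2(\R^{\nu d})$. Distances in space and in space-time are taken in the maximum norm. We write $[r]=\{1,\ldots,r\}$.

\begin{definition}[PEPS]
A function $\Psi\in L^2(\R^{\nu d})$ is a \emph{PEPS of rank at most $r$} if
\begin{align*}
\Psi(x)=\sum_{(k_e)}\ \prod_{i\in\Lambda}\Psi_i\big(x_i;(k_e)_{e\ni i}\big),
\end{align*}
with one summation index $k_e\in[r]$ for each edge $e$ of $\Lambda$, and with \emph{cores} $\Psi_i(\cdot\,;(k_e)_{e\ni i})\in L^2(\R^\nu)$.
\end{definition}

The rank is also called the bond dimension. For $D=1$ this is the TT format.

If $\pi$ is a positive probability density of a family of variables $\phi$, we write $\phi_A$ for a subfamily, and $\pi(\phi_A)$ and $\pi(\phi_A\mid\phi_P)$ for marginal and conditional densities. For disjoint index sets $A$, $B$, $P$ put
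\begin{align}\label{eq:ratio}
\mc L(A,B\mid P):=\frac{\pi(\phi_A\mid\phi_B,\phi_P)}{\pi(\phi_A\mid\phi_P)}
=\frac{\pi(\phi_A,\phi_B\mid\phi_P)}{\pi(\phi_A\mid\phi_P)\,\pi(\phi_B\mid\phi_P)}.
\end{align}
This ratio is symmetric in $A$ and $B$. The expectation of $\log\mc L$ is the conditional mutual information, and $\alpha^{-1}\log\E\mc L^\alpha$ is a R\'enyi version of it.

We write $\KL(\sigma\|\pi)=\E_\sigma\log(\sigma/\pi)$ for the relative entropy, and recall the inequality
\begin{align}\label{eq:gibbs}
\E_\sigma g\leq\KL(\sigma\|\pi)+\log\E_\pi e^g.
\end{align}

We need two standard facts on log-concave measures, the Bakry--\'Emery criterion and the Herbst bound \cite[Sections 5.4 and 5.7]{BGL}. Let $\mc U$ be a finite-dimensional space with a positive definite quadratic form $\mc E$, and let $|\xi|_*=\sup\{\xi(v):\mc E(v)\leq1\}$ be the dual norm. Suppose that $\pi\propto e^{-S}$ on a translate of $\mc U$, with $S\in C^2$ and $\nabla^2S\geq\mc E$. Then
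\begin{align}
\KL(\sigma\|\pi)&\leq\tfrac12\,\E_\sigma|\nabla\log(\sigma/\pi)|_*^2,\label{eq:lsi}\\
\E_\pi\exp\big[\xi(\phi-\E_\pi\phi)\big]&\leq\exp\big[\tfrac12|\xi|_*^2\big],\label{eq:herbst}
\end{align}
for every positive, locally Lipschitz probability density $\sigma$ and every linear functional $\xi$. In particular, $\Var_\pi\xi(\phi)\leq|\xi|_*^2$.

For a quadratic form $\mc N\geq0$ on $\mc U$, let $\tr\mc N$ be its trace with respect to $\mc E$. If we average \eqref{eq:herbst} over a centered Gaussian $\xi$ with $\E\,\xi(v)^2=2\beta\mc N(v)$, we obtain
\begin{align}\label{eq:square}
\E_\pi\exp\big[\beta\mc N(\phi-\E_\pi\phi)\big]\leq(1-2\beta\tr\mc N)^{-1/2}\leq2,\qquad\text{if }\beta\geq0,\ \beta\tr\mc N\leq\tfrac14.
\end{align}

\section{Conditional Information and Approximability}\label{sec:info}
In a chain, a logarithmic bound on a R\'enyi entropy of order less than one gives polynomial ranks. In this section we prove a substitute for networks with loops. It applies to positive functions.

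\subsection{Marginals of Markov Fields}
Let $\mc G$ be a graph with $n\geq2$ vertices, which we call \emph{cells}. In this section, distances are graph distances and $C$ denotes constants that depend only on the maximal degree of $\mc G$. Each cell $c$ carries a variable $\phi_c$ in a Euclidean space of arbitrary finite dimension. A cell is either \emph{physical} or \emph{hidden}. We write $x$ for the family of physical variables and $\mc C$ for the set of hidden cells.

Let $w(\phi)$ be a product of positive measurable factors, each of which depends only on a set of pairwise adjacent cells. Suppose that
\begin{align}\label{eq:marginal}
\psi(x):=\int w(\phi)\dd\phi_{\mc C}\quad\text{satisfies}\quad\int\psi^2\dd x=1.
\end{align}
Then $\pi(\phi):=\psi(x)w(\phi)$ is a probability density whose physical marginal is $\psi^2$. For $c\in\mc C$, let $B(c)$ be the set of cells at distance at least $2$ from $c$.

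\begin{theorem}\label{thm:criterion}
Let $0<\alpha\leq1\leq\Gamma$. Suppose that
\begin{align}\label{eq:hyp}
\E_\pi\,\mc L(c,B(c)\mid P)^\alpha\leq\Gamma
\end{align}
for every hidden cell $c$ and every set $P$ of neighbors of $c$. Then, for every $0<\eps\leq1/2$, there are $r\leq(n\Gamma/\eps)^{C/\alpha}$ and a function
\begin{align}\label{eq:network}
\tilde\psi(x)=\sum_{k\in[r]^{\mc C}}\ \prod_{c\in\mc G}f_c(x,k)
\end{align}
with $\|\tilde\psi-\psi\|_{L^2}\leq\eps$. Each $f_c$ is nonnegative and measurable, and depends only on the physical variables and the labels $k_{c'}$ within distance $C$ of $c$.
\end{theorem}

The bound does not involve the dimensions of the variables $\phi_c$. This will allow us to put a large region of space-time into a single cell.

We prepare the proof by ordering the cells. Give the physical cells the color $0$. Color the hidden cells with colors $1,\ldots,J$, where $J\leq C$, so that distinct hidden cells of the same color have distance at least $4$. For $c\in\mc C$, let $P(c)$ be the set of its neighbors of smaller color, which we call its \emph{parents}. Let $M(c)$ consist of $c$ and its neighbors of larger color. Thus $P(c)$, $M(c)$ and $B(c)$ partition $\mc G$. Put
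\begin{align*}
q_c:=\pi(\phi_c\mid\phi_{P(c)}),\qquad\mc L_c:=\mc L(c,B(c)\mid P(c)).
\end{align*}
We call $F\subset\mc C$ \emph{ancestral} if it contains the hidden parents of all its elements. For such $F$ and fixed $x$, the product $q_F:=\prod_{c\in F}q_c$ is a probability density in $\phi_F$.

For a set $F$ of hidden cells of one color, let $\mc O_F$ be the $\sigma$-algebra generated by the variables outside $\bigcup_{c\in F}M(c)$. The sets $M(c)$, $c\in F$, are pairwise disjoint and non-adjacent, and they contain no physical cell. The product form of $w$ therefore gives the following Markov property.
\begin{itemize}
\item[(M)] Given $\mc O_F$, the variables $\phi_{M(c)}$, $c\in F$, are independent. The conditional law of $\phi_{M(c)}$ is the same for all such $F$ containing $c$, and depends only on cells within distance $2$ of $c$. The conditional density of $\phi_c$ is $\mc L_cq_c$.
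\end{itemize}

\subsection{A Local Truncation}
We will sample from $q_{\mc C}$ and reweight. The variance of this procedure involves first moments of products of likelihood ratios, whereas \eqref{eq:hyp} only controls a fractional moment of each one. So we have to truncate, and the truncation must be local in order to fit into the network. The obvious conditions $\mc L_c\leq K$ constrain cells of larger color and thereby change their conditional laws. To deal with this, we also ask that the conditions be stable under resampling.

\begin{lemma}\label{lemma:trunc}
Let $K\geq1$, and suppose that $\pi(\mc L_c>K)\leq\delta$ for all $c\in\mc C$. Then there is an event $G=\bigcap_{c\in\mc C}G_c$ with the following properties.
\begin{enumerate}
\item $G_c$ depends only on cells within distance $3J$ of $c$.
\item $1-\pi(G)\leq(Cn)^J\delta$.
\item For every ancestral set $F$, almost everywhere,
\begin{align}\label{eq:dom}
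w_F(x,\phi_F):=\int\one_G\,w\dd\phi_{\mc C\setminus F}\leq2^JK^{|F|}\,\psi(x)\,q_F.
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G_c^0$ be the whole space. For $j=1,\ldots,J$ define
\begin{align*}
G_c^j:=\{\mc L_c\leq K\}\cap\bigcap_F\Big\{\pi\big(G_c^{j-1}\mid\mc O_F\big)\geq1-\frac1{2n}\Big\},
\end{align*}
where $F$ runs over all sets of cells of color $j$, including the empty set. Put $G^j:=\bigcap_cG_c^j$ and $G_c:=G_c^J$.

By (M), $\mc L_c$ depends only on cells within distance $2$ of $c$. Suppose that $G_c^{j-1}$ depends only on cells within distance $3j-3$. Again by (M), the function $\pi(G_c^{j-1}\mid\mc O_F)$ is determined by the part of $F$ within distance $3j-2$ of $c$, and it depends only on cells within distance $3j$. This proves (1). It also shows that the intersection over $F$ involves at most $C$ different events. By Markov's inequality,
\begin{align*}
1-\pi(G_c^j)\leq\delta+Cn\big(1-\pi(G_c^{j-1})\big).
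\end{align*}
Iterating in $j$ and summing over $c$ gives (2).

For (3), we show by induction on $j$ that
\begin{align}\label{eq:induction}
\E_\pi[\one_{G^j}f]\leq2^jK^{|F|}\int\psi(x)^2\int f\,q_F\dd\phi_F\dd x,
\end{align}
for every ancestral $F$ with colors at most $j$ and every $f=f(x,\phi_F)\geq0$. For $j=0$ the set $F$ is empty and equality holds.

For $j\geq1$, let $F_j$ be the part of $F$ of color $j$, and let $F'=F\setminus F_j$, which is ancestral. The variables $x$ and $\phi_{F'}$ have colors less than $j$, so they are $\mc O_{F_j}$-measurable. On $G^j$, a union bound gives $\pi(G^{j-1}\mid\mc O_{F_j})\geq1/2$. Hence
\begin{align*}
\one_{G^j}\leq2\,\pi\big(G^{j-1}\mid\mc O_{F_j}\big)\prod_{c\in F_j}\one_{\{\mc L_c\leq K\}}.
\end{align*}
By (M),
\begin{align*}
\E_\pi\Big[f\prod_{c\in F_j}\one_{\{\mc L_c\leq K\}}\,\Big|\,\mc O_{F_j}\Big]\leq K^{|F_j|}f',\qquad f':=\int f\prod_{c\in F_j}q_c\dd\phi_{F_j}.
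\end{align*}
Since $F$ is ancestral, $f'$ is a function of $x$ and $\phi_{F'}$. Combining the last two displays, we get
\begin{align*}
\E_\pi[\one_{G^j}f]\leq2K^{|F_j|}\,\E_\pi[\one_{G^{j-1}}f'].
\end{align*}
The induction hypothesis for $F'$ and $f'$ now gives \eqref{eq:induction}. For $j=J$, the left side of \eqref{eq:induction} equals $\int\psi\,w_Ff\dd\phi_F\dd x$. As $f\geq0$ is arbitrary, \eqref{eq:dom} follows.
\end{proof}

\subsection{Sampling the Hidden Variables}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
By \eqref{eq:hyp}, Lemma \ref{lemma:trunc} applies with $\delta=\Gamma K^{-\alpha}$. We choose $K\leq(n\Gamma/\eps)^{C/\alpha}$ such that $1-\pi(G)\leq\eps^2/2$. The function $\psi_G:=\int\one_Gw\dd\phi_{\mc C}$ lies between $0$ and $\psi$, so
\begin{align}\label{eq:bias}
\|\psi-\psi_G\|_{L^2}^2\leq\int\psi\,(\psi-\psi_G)\dd x=1-\pi(G)\leq\eps^2/2.
\end{align}

\textbf{I}. Let $\An(c)$ be the smallest ancestral set containing $c$. Colors decrease from a cell to its parents, so $\An(c)$ and its physical parents lie within distance $J$ of $c$. Choose a measurable map $\Phi_c$ such that $\Phi_c(\phi_{P(c)},\omega)$ has density $q_c$ when $\omega$ is uniform on $[0,1]$. Take independent uniform variables $\omega_{c,l}$, one for each $c\in\mc C$ and each $l\in[r]^{\An(c)}$.

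Given $x$ and $k\in[r]^{\mc C}$, define a configuration $\phi^k$ as follows. Its physical part is $x$, and, in the order of increasing color,
\begin{align*}
\phi_c^k:=\Phi_c\big(\phi^k_{P(c)},\,\omega_{c,\,k|_{\An(c)}}\big).
\end{align*}
We set
\begin{align*}
\tilde\psi(x):=r^{-|\mc C|}\sum_{k\in[r]^{\mc C}}Z_k(x),\qquad Z_k(x):=\frac{\one_G\,w}{q_{\mc C}}(\phi^k).
\end{align*}
For fixed $\omega$, the variable $\phi_c^k$ depends only on labels and physical variables within distance $J$ of $c$. Each of $w$, $q_{\mc C}$ and $\one_G$ is a product of factors of bounded range. Assigning every factor to a nearby cell, we see that $\tilde\psi$ has the form \eqref{eq:network}.

\textbf{II}. Fix $x$. For each $k$, the hidden part of $\phi^k$ has density $q_{\mc C}$. Hence $\E_\omega\tilde\psi(x)=\psi_G(x)$. For two label vectors $k$ and $k'$, consider the ancestral set
\begin{align*}
F(k,k'):=\{c\in\mc C:\ k=k'\text{ on }\An(c)\}.
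\end{align*}
On $F=F(k,k')$, the configurations $\phi^k$ and $\phi^{k'}$ coincide and have density $q_F$. Outside $F$ they are generated from different variables $\omega_{c,l}$. Given $\phi_F$, they are therefore independent, each with density $q_{\mc C}/q_F$. It follows that
\begin{align*}
\E_\omega[Z_kZ_{k'}]=\int\frac{w_F^2}{q_F}\dd\phi_F.
\end{align*}
For $F=\emptyset$ this equals $\psi_G(x)^2$. In general it is at most $2^JK^{|F|}\psi(x)^2$, by \eqref{eq:dom}. The fraction of pairs $(k,k')$ with $F(k,k')=F$ is at most $r^{-|F|}$. Summing over the nonempty sets $F$, we obtain
\begin{align*}
\Var_\omega\tilde\psi(x)\leq2^J\big[(1+K/r)^n-1\big]\psi(x)^2.
\end{align*}

For $r=\lceil2^{J+2}nK/\eps^2\rceil$ the right side is at most $\frac12\eps^2\psi(x)^2$. Together with \eqref{eq:bias}, this gives $\E_\omega\|\tilde\psi-\psi\|_{L^2}^2\leq\eps^2$. Some realization of $\omega$ therefore has the required accuracy.
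\end{proof}

\section{Ground State Approximability}\label{sec:ground}
We now apply Theorem \ref{thm:criterion} to ground states. The hidden variables will be pieces of the paths in the Feynman--Kac formula.

\subsection{The Path Measure}
For $v\in(\R^\nu)^\Lambda$, extended by zero to $\Z^D$, and a mass $m\in[0,1]$, let
\begin{align*}
\mc D(v):=\sum_{\{i,j\}}|v_i-v_j|^2+m^2\sum_i|v_i|^2,
\end{align*}
where the first sum runs over the nearest neighbor bonds of $\Z^D$.

\begin{assumption}\label{ass:op}
Let $D\geq2$ and $H=-\frac12\Delta+V$ on $L^2(\R^{\nu d})$, where $V(x)=W(x)+\sum_{i\in\Lambda}U_i(x_i)$.
\begin{enumerate}
\item\label{ass:local} (Locality). $W$ is a sum of $C^2$ functions, each of which depends only on the variables in a set of sites of diameter at most $\varrho$, where $\varrho\geq1$.
\item\label{ass:ell} (Ellipticity). There are $\kappa\geq1$ and $m\in[0,1]$ such that, for all $x$ and $v$,
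\begin{align*}
\mc D(v)\leq\inp{v}{\nabla^2W(x)v}\leq\kappa\,\mc D(v).
\end{align*}
\item\label{ass:site} (One-Site Potentials). One of the following holds.
\begin{enumerate}
\item[(a)] All $U_i$ vanish.
\item[(b)] We have $\nu=1$, $\partial_i\partial_jW\leq0$ for $i\neq j$, and each $U_i:\R\to\R$ is convex and bounded below.
\end{enumerate}
\end{enumerate}
\end{assumption}

From now on, $C$ denotes constants that depend only on $D$, $\nu$, $\varrho$ and $\kappa$.

The potential $V$ is continuous and tends to infinity at infinity. Hence $H$ has discrete spectrum and a unique positive normalized ground state $\psi_0$ \cite[Theorems XIII.47 and XIII.67]{RS}. We denote its eigenvalue by $\lambda_0$, and the zero-point energy by
\begin{align*}
E_*:=\lambda_0-\min V.
\end{align*}
Note that $\|\nabla\psi_0\|^2\leq2E_*$. In case (a), a standard Gaussian centered at the minimizer of $V$, used as a trial function, shows that $E_*\leq Cd$.

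\begin{remark}\label{rem:gap}
Assumption \ref{ass:op} does not imply a gap that is uniform in $d$. Consider case (a) with $m=0$, and let $\lambda_1$ be the second eigenvalue. For $|v|=1$, the functions $\partial_v\psi_0$ and $(v\cdot x-\int v\cdot x\,\psi_0^2)\psi_0$ are orthogonal to $\psi_0$, and their inner product is $-1/2$. The quadratic form of $H-\lambda_0$ takes on them the values $\frac12\int\psi_0^2\,\partial_v^2W\leq\frac\kappa2\mc D(v)$ and $\frac12$. By the Cauchy--Schwarz inequality, $(\lambda_1-\lambda_0)^2\leq\kappa\mc D(v)$. Minimizing over $v$ gives
\begin{align*}
\lambda_1-\lambda_0\leq C/L.
\end{align*}
\end{remark}

\begin{example}[Nearest Neighbor Interaction]
Let $W(x)=\sum_{\{i,j\}}w_{ij}(x_i-x_j)$, where $x_i=0$ outside $\Lambda$, the sum runs over the bonds meeting $\Lambda$, and $\mathbb I\leq\nabla^2w_{ij}\leq\kappa\mathbb I$. Then \eqref{ass:local} and \eqref{ass:ell} hold with $m=0$. One such potential is $w_{ij}(y)=|y|^2+\cos y_1$. The $w_{ij}$ may vary from bond to bond.

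For $\nu=1$, the sign condition in (b) holds as well. The choice $w_{ij}(y)=y^2/2$ and $U_i(y)=gy^4+\mu y^2$, with $g,\mu\geq0$, is the lattice $\varphi^4$ model with nonnegative bare mass. Here $E_*\leq C(1+g+\mu)d$.
\end{example}

We discretize time, so that all measures below are finite-dimensional. Let $T\geq4L$ and $1/\tau$ be positive integers, and let
\begin{align*}
\Omega:=\Lambda\times\big(\tau\Z\cap(-T,T)\big).
\end{align*}
A \emph{field} is a map $\Omega\to\R^\nu$, extended by zero to $\Z^D\times\tau\Z$. We write $\phi_z$ for its value at a point $z$, and $\phi(t)$ for its restriction to time $t$. The brackets $\inp{\cdot}{\cdot}$ denote the unweighted Euclidean inner product of fields. Define
\begin{align*}
S(\phi)&:=\sum_t\frac{|\phi(t+\tau)-\phi(t)|^2}{2\tau}+\tau\sum_{|t|<T}V(\phi(t)),\\
\mc E(u)&:=\sum_t\frac{|u(t+\tau)-u(t)|^2}{\tau}+\tau\sum_t\mc D(u(t)).
\end{align*}
The \emph{path measure} is $\pi\propto e^{-S}$. With $x=\phi(0)$, let
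\begin{align}\label{eq:w}
w(\phi):=\frac1Z\exp\Big[-\frac\tau2V(x)-\sum_{t\geq0}\frac{|\phi(t+\tau)-\phi(t)|^2}{2\tau}-\tau\sum_{0<t<T}V(\phi(t))\Big].
\end{align}
Let $\psi(x)$ be the integral of $w$ over the variables at positive times, with $Z$ chosen such that $\|\psi\|=1$. By reflection symmetry, the marginal of $\pi$ on the nonnegative times is $\psi(x)w(\phi)$, as in Section \ref{sec:info}.

\begin{lemma}\label{lemma:disc}
For every $\eps>0$ we can choose $T$ and $\tau$, and replace each $U_i$ in $S$ and $w$ by a smooth convex function with bounded second derivative, in such a way that $\|\psi-\psi_0\|\leq\eps$.
\end{lemma}

\begin{proof}
Up to normalization, $\psi(x)$ is the free heat kernel from $x$ to $0$ at time $T$, multiplied by the expectation over the Brownian bridge of the exponential of a Riemann sum for $-\int_0^TV$. Since $V$ is continuous and bounded below, the Feynman--Kac formula and dominated convergence show that this product converges in $L^2$ to $e^{-TH}(\cdot,0)$ as $\tau\to0$.

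The function $e^{-H}(\cdot,0)$ is positive and square integrable. Hence $e^{-TH}(\cdot,0)=e^{-(T-1)H}e^{-H}(\cdot,0)$ converges to $\psi_0$, after normalization, as $T\to\infty$.

Finally, fix $T$ and $\tau$. In case (b), mollified Moreau envelopes of $U_i$ are smooth and convex, have bounded second derivative, share the lower bound of $U_i$, and converge to $U_i$ pointwise. Dominated convergence applies once more.
\end{proof}

We make this replacement from now on. None of the constants below depends on $T$, on $\tau$ or on the $U_i$. By Assumption \ref{ass:op}, $\nabla^2S\geq\mc E$.

\subsection{Conditional Information Bounds}
A \emph{box} is a product of intervals in $\Z^D\times\tau\Z$. For a box $Q$, let $Q^s$ be the box of all points within distance $s$ of $Q$. We write $\|u\|_Q^2=\tau\sum_{z\in Q}|u_z|^2$, and $\bar u_Q$ for the mean of $u$ over $Q$. By $\mc E_Q(u)$ we denote the part of $\mc E(u)$ that comes from spatial and temporal bonds with both ends in $Q$.

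\begin{lemma}\label{lemma:poincare}
Let $\ell\geq1$, and let $Q$ be a box with sides of length at most $\ell$. For every field $u$ and every point $z$,
\begin{align}\label{eq:poincare}
\|u-\bar u_Q\|_Q^2\leq\ell^2\mc E_Q(u),\qquad\|u\|_Q^2\leq C\ell^2\mc E(u),\qquad|u_z|^2\leq C\mc E(u).
\end{align}
\end{lemma}

\begin{proof}
The first inequality is the Poincar\'e inequality for an interval, tensorized over the $D+1$ directions.

For the second, take nested cubes $Q\subset Q_0\subset Q_1\subset\cdots$ with sides $2^j\lceil\ell\rceil$. By the first inequality,
\begin{align*}
|\bar u_{Q_j}-\bar u_{Q_{j+1}}|\leq C(2^j\ell)^{(1-D)/2}\mc E(u)^{1/2}.
\end{align*}
The means tend to zero, because $u$ has finite support. Since $D\geq2$, we can sum over $j$ and get $|\bar u_{Q_0}|^2\leq C\ell^{1-D}\mc E(u)$. The first inequality on $Q_0$ then gives the claim.

For the third, note that $|u_z-u_{z'}|^2\leq\mc E(u)$ for all $z'$ on a temporal segment of length $1$ starting at $z$. Now apply the second inequality to this segment.
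\end{proof}

The next proposition is the analytic core of the paper. Its bound does not depend on the scale $R$, and the conditioning set $P$ is arbitrary.

\begin{proposition}\label{prop:info}
There is $\alpha\in(0,1]$, depending only on $D$, $\nu$, $\varrho$ and $\kappa$, with the following property. Let $R\geq16\varrho$, and let $Q$ be a box with sides of length at most $4R$. If $A$, $B$, $P$ are disjoint subsets of $\Omega$ with $A\subset Q$ and $\dist(Q,B)>R$, then
\begin{align*}
\E_\pi\,\mc L(A,B\mid P)^\alpha\leq2.
\end{align*}
\end{proposition}

We prove the bound conditionally on $\phi_P$. For the rest of this subsection, $\phi_P$ is fixed and $\pi$ denotes the conditioned measure. It lives on a translate of the space $\mc U$ of fields that vanish on $P$. Thus \eqref{eq:lsi} and \eqref{eq:square} apply with the form $\mc E$ on $\mc U$. We write $a=\phi_A$, $b=\phi_B$, and
\begin{align*}
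\zeta(a,b):=\nabla_a\log\pi(a,b),
\end{align*}
which we regard as a linear functional on $\mc U$. The following lemma says that $\zeta$ depends on $b$ only through a quadratic form of bounded trace.

\begin{lemma}\label{lemma:score}
In the setting of Proposition \ref{prop:info}, there is a quadratic form $\mc N\geq0$ on $\mc U$ with $\tr\mc N\leq C$ such that $Y:=\mc N(\phi-\E_\pi\phi)$ satisfies
\begin{align*}
|\zeta(a,b)-\zeta(a,b')|_*^2\leq C\big(\E_\pi[Y\mid a,b]+\E_\pi[Y\mid a,b']\big)
\end{align*}
for all $a$, $b$ and $b'$.
\end{lemma}

\begin{proof}
\textbf{I}. We first couple the two conditional measures. Let $\Omega'=\Omega\setminus(A\cup B\cup P)$. Consider two solutions $\phi$ and $\phi'$ of the Langevin equation
\begin{align*}
\mathrm d\phi_z=-\nabla_zS(\phi)\dd s+\sqrt2\dd\mathsf B_z,\qquad z\in\Omega',
\end{align*}
driven by the same Brownian motions $\mathsf B_z$. Their values on $A\cup B$ are frozen at $(a,b)$ and $(a,b')$, respectively. The drift is globally Lipschitz, and the measures $\pi(\cdot\mid a,b)$ and $\pi(\cdot\mid a,b')$ are invariant for the two solutions. If we start from the product of these measures, the time averages of the joint law are tight. Any limit point is a stationary coupling, and in this proof $\E$ denotes its expectation. All second moments are finite.

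The difference $u=\phi-\phi'$ vanishes on $A\cup P$. We write
\begin{align*}
\nabla S(\phi)-\nabla S(\phi')=\mc Au+h.
\end{align*}
Here $\mc A$ is the Hessian of $S$ without the $U_i$, averaged over the segment from $\phi'$ to $\phi$. It is symmetric and satisfies $\mc E\leq\mc A\leq\kappa\mc E$. Its off-diagonal blocks equal $-\mathbb I/\tau$ for temporal neighbors, have norm at most $C\tau$ for points at equal times within distance $\varrho$, and vanish otherwise. In case (a), $h=0$. In case (b), $h_z=\tau\big(U_i'(\phi_z)-U_i'(\phi'_z)\big)$ for $z=(i,t)$, so that $\sgn(u_z)h_z=|h_z|$. The noise cancels in $u$, and
\begin{align}\label{eq:ode}
\frac{\mathrm d}{\mathrm ds}u_z=-(\mc Au+h)_z,\qquad z\in\Omega'.
\end{align}

\textbf{II}. Next we derive a Caccioppoli inequality. Let $\chi$ be a real function that vanishes on $B$. Then $\chi u$ is supported in $\Omega'$. By stationarity, $\E\inp{\chi u}{\chi u}$ is constant in $s$, so \eqref{eq:ode} gives
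\begin{align*}
\E\inp{\chi^2u}{\mc Au}=-\E\inp{\chi^2u}{h}\leq0.
\end{align*}
By the symmetry of $\mc A$,
\begin{align*}
\mc E(\chi u)\leq\inp{\chi u}{\mc A\chi u}=\inp{\chi^2u}{\mc Au}-\frac12\sum_{z,z'}(\chi_z-\chi_{z'})^2\,u_z\cdot\mc A_{zz'}u_{z'}.
\end{align*}

For $k\geq0$ let $s_k=(1-2^{-k-1})R$ and $g_k=s_{k+1}-s_k=2^{-k-2}R$. Let $\chi_k$ take values in $[0,1]$, equal $1$ on $Q^{s_k}$, vanish outside $Q^{s_k+g_k/2}$, and have Lipschitz constant $2/g_k$. The last two displays and the bounds on the blocks of $\mc A$ yield
\begin{align}\label{eq:cacc}
e_k:=\E\,\mc E(\chi_ku)\leq C_1g_k^{-2}\,\E\|u\|^2_{Q^{s_{k+1}}},\qquad\text{if }g_k\geq2\varrho.
\end{align}

\textbf{III}. We now construct $\mc N$. Let $\gamma=2^{-(D+2)}$, and fix $0<\theta\leq1/(4\varrho)$ with $C_1\theta^2\leq\gamma$. Put $\ell_k=\theta g_k$, and let $k_*$ be the first $k\geq0$ with $\ell_k<1$. Then $g_k\geq\min\{R/4,1/(2\theta)\}\geq2\varrho$ for all $k\leq k_*$, so \eqref{eq:cacc} holds for these $k$.

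For $k<k_*$, partition $Q^{s_{k+1}}$ into at most $C2^{k(D+1)}$ boxes $Q'$ with sides of length at most $\ell_k$. Define
\begin{align*}
\mc N_k(u):=\ell_k^{-2}\sum_{Q'}\|\bar u_{Q'}\|_{Q'}^2\quad(k<k_*),\qquad\mc N_{k_*}(u):=C_1\|u\|_{Q^R}^2.
\end{align*}
Since $\chi_{k+1}=1$ on $Q^{s_{k+1}}$, the first inequality in \eqref{eq:poincare} gives
\begin{align*}
\|u\|^2_{Q^{s_{k+1}}}\leq\ell_k^2\big(\mc E(\chi_{k+1}u)+\mc N_k(u)\big),\qquad k<k_*.
\end{align*}
By \eqref{eq:cacc}, it follows that $e_k\leq\gamma e_{k+1}+\E\mc N_k(u)$ for $k<k_*$. Also $e_{k_*}\leq\E\mc N_{k_*}(u)$. Hence
\begin{align}\label{eq:e0}
e_0\leq\E\,\mc N(u),\qquad\mc N:=\sum_{k=0}^{k_*}\gamma^k\mc N_k.
\end{align}
The form $\mc N$ does not depend on $a$, $b$ or $b'$.

To bound its trace, note that each summand of $\mc N_k$, $k<k_*$, has rank at most $\nu$ and is at most $C\mc E$, by the second inequality in \eqref{eq:poincare}. Thus $\tr\mc N_k\leq C2^{k(D+1)}$. The third inequality gives $\tr\mc N_{k_*}\leq CR^{D+1}$, which is at most $C2^{k_*(D+1)}$ because $\ell_{k_*}<1$. Therefore $\tr\mc N\leq C\sum_k2^{-k}\leq C$.

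\textbf{IV}. It remains to estimate $\zeta$ by $e_0$. Let $v\in\mc U$ with $\mc E(v)\leq1$. Let $\eta$ take values in $[0,1]$, equal $1$ on $Q$, vanish outside $Q^{R/4}$, and have Lipschitz constant $4/R$. By \eqref{eq:poincare}, the field $\tilde v=\eta v$ satisfies
\begin{align*}
\mc E(\tilde v)\leq2\mc E(v)+CR^{-2}\|v\|_{Q^R}^2\leq C.
\end{align*}
It agrees with $v$ on $A$ and vanishes on $B\cup P$. Integration by parts gives $\E_\pi[\nabla_zS\mid a,b]=0$ for $z\in\Omega'$. Hence $\zeta(a,b)(v)=-\E_\pi[\inp{\tilde v}{\nabla S}\mid a,b]$, and
\begin{align}\label{eq:flux}
\big(\zeta(a,b)-\zeta(a,b')\big)(v)=-\E\inp{\tilde v}{\mc Au+h}.
\end{align}
The function $\chi_0$ equals $1$ within distance $\varrho$ of the support of $\tilde v$. By the Cauchy--Schwarz inequality for $\mc A$,
\begin{align}\label{eq:cs}
\E|\inp{\tilde v}{\mc Au}|=\E|\inp{\tilde v}{\mc A\chi_0u}|\leq\kappa\,\mc E(\tilde v)^{1/2}e_0^{1/2}.
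\end{align}

In case (b) we must also bound the term with $h$. Now the off-diagonal entries of $\mc A$ are nonpositive. With $\sgn0=0$, this implies Kato's inequality $\sgn(u_z)(\mc Au)_z\geq(\mc A|u|)_z$ for all $z$. By stationarity, $\E\inp{|\tilde v|}{|u|}$ is constant in $s$. Only points of $\Omega'$ contribute to this inner product, so \eqref{eq:ode} gives
\begin{align*}
0=\E\sum_z|\tilde v_z|\sgn(u_z)(\mc Au+h)_z\geq\E\inp{|\tilde v|}{\mc A|u|}+\E\inp{|\tilde v|}{|h|}.
\end{align*}
Taking absolute values does not increase $\mc E$. As in \eqref{eq:cs}, we conclude that $\E\inp{|\tilde v|}{|h|}\leq\kappa\,\mc E(\tilde v)^{1/2}e_0^{1/2}$.

In both cases, \eqref{eq:flux} gives $|\zeta(a,b)-\zeta(a,b')|_*^2\leq Ce_0$. The lemma follows from \eqref{eq:e0} and the inequality $\mc N(u)\leq2\mc N(\phi-\E_\pi\phi)+2\mc N(\phi'-\E_\pi\phi)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:info}]
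Let $f(a,b)=\log\big(\pi(a\mid b)/\pi(a)\big)$, so that $\mc L=e^f$. We have
\begin{align*}
\nabla_af(a,b)=\int\big(\zeta(a,b)-\zeta(a,b')\big)\,\pi(b'\mid a)\dd b'.
\end{align*}
By Lemma \ref{lemma:score}, $|\nabla_af|_*^2\leq C_2\big(\E_\pi[Y\mid a,b]+\E_\pi[Y\mid a]\big)$. The Cauchy--Schwarz and Jensen inequalities and \eqref{eq:square} give
\begin{align}\label{eq:gradient}
\E_\pi\exp\big[2\alpha|\nabla_af|_*^2\big]\leq\E_\pi\exp[4\alpha C_2Y]\leq2,
\end{align}
for some $\alpha\in(0,1]$ that depends only on $D$, $\nu$, $\varrho$ and $\kappa$.

We pass from the gradient to the function by a variant of an argument in \cite{BG}. Fix $b$, and write $\pi_A$ and $\pi_b$ for the densities $\pi(a)$ and $\pi(a\mid b)$. For $N\in\N$ let
\begin{align*}
f_N:=\min\{f,N\},\qquad I_N:=\E_{\pi_b}e^{\alpha f_N},\qquad\sigma:=I_N^{-1}e^{\alpha f_N}\pi_b.
\end{align*}
The expectation $\E_\sigma f_N$ is finite, and
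\begin{align*}
\KL(\sigma\|\pi_b)=\alpha\E_\sigma f_N-\log I_N,\qquad\KL(\sigma\|\pi_A)=\E_\sigma f+\KL(\sigma\|\pi_b)\geq\E_\sigma f_N.
\end{align*}
The gradient of $\log(\sigma/\pi_A)$ has norm at most $2|\nabla_af|_*$. We apply \eqref{eq:lsi} to the density $(\sigma/\pi_A)\pi$, and then \eqref{eq:gibbs}, to get
\begin{align*}
\alpha\E_\sigma f_N\leq\alpha\KL(\sigma\|\pi_A)\leq2\alpha\,\E_\sigma|\nabla_af|_*^2
\leq\alpha\E_\sigma f_N-\log I_N+\log\E_{\pi_b}\exp\big[2\alpha|\nabla_af|_*^2\big].
\end{align*}
Thus $I_N\leq\E_{\pi_b}\exp[2\alpha|\nabla_af|_*^2]$. We let $N\to\infty$, average over $b$ and use \eqref{eq:gradient}. This proves the bound for fixed $\phi_P$, and averaging over $\phi_P$ finishes the proof.
\end{proof}

\subsection{PEPS Approximation}
We can now state and prove the main result.

\begin{theorem}[Polynomial Ranks]\label{thm:main}
Under Assumption \ref{ass:op}, there is a constant $C$, depending only on $D$, $\nu$, $\varrho$ and $\kappa$, with the following property. For every $0<\eps\leq1/2$ there is a PEPS $\Psi$ on $\Lambda$ with $\|\Psi-\psi_0\|\leq\eps$ and rank at most
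\begin{align}\label{eq:rank}
\Big(\frac{d+E_*}{\eps}\Big)^{C}.
\end{align}
The cores of $\Psi$ are nonnegative step functions, and the number of steps is also bounded by \eqref{eq:rank}. If all $U_i$ vanish, then \eqref{eq:rank} may be replaced by $(d/\eps)^C$.
\end{theorem}

\begin{proof}
By Lemma \ref{lemma:disc}, we may assume that $\|\psi-\psi_0\|\leq\eps/8$.

\textbf{I}. We define the cells. Let $L\leq2^{j_*}<2L$. The physical cells are the points $(i,0)$, $i\in\Lambda$, and we assign them the level $0$. The hidden cells of level $j<j_*$ are the boxes
\begin{align*}
\Big(\big(y+[0,2^j)^D\big)\times(2^j-1,\,2^{j+1}-1]\Big)\cap\Omega,\qquad y\in\Lambda\cap2^j\Z^D.
\end{align*}
There is one cell of level $j_*$. It has corner $y=0$ and consists of all points of $\Omega$ with $t>2^{j_*}-1$. The cells partition the part of $\Omega$ with $t\geq0$, and their number is $n\leq Cd$.

For a cell $c$ of level $j$, put $R_c=\max\{16\varrho,2^{j-2}\}$. We call distinct cells $c$ and $c'$ adjacent if $\dist(c,c')\leq\max\{R_c,R_{c'}\}$. Cells of levels $j$ and $j'\leq j-2$ are at least $2^{j-1}$ apart in time. Hence the levels of adjacent cells differ by at most $C$, and the resulting graph $\mc G$ has degree at most $C$. By locality, each term in the exponent of \eqref{eq:w} involves only pairwise adjacent cells. So we are in the setting of Section \ref{sec:info}.

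Next we check \eqref{eq:hyp} with $\Gamma=2$. If $c$ has level less than $j_*$, this is Proposition \ref{prop:info} with $A=Q=c$, $B=B(c)$ and $R=R_c$. If $c$ has level $j_*$, then $B(c)$ is either empty, in which case $\mc L=1$, or contained in a box $\Lambda\times[0,t]$ at distance greater than $R_c$ from $c$. The sides of this box are at most $2^{j_*}\leq4R_c$. Since \eqref{eq:ratio} is symmetric, we can apply Proposition \ref{prop:info} with the roles of $c$ and $B(c)$ exchanged.

Theorem \ref{thm:criterion} now gives a function $\tilde\psi$ of the form \eqref{eq:network} with
\begin{align*}
r\leq(d/\eps)^C,\qquad\|\tilde\psi-\psi_0\|\leq\eps/4.
\end{align*}

\textbf{II}. A factor of $\tilde\psi$ may depend on several physical variables, so we discretize these. Let $\delta=\eps/(4\sqrt{1+E_*})$. For $\xi\in[0,\delta)^{\nu d}$ and a function $g$, put
\begin{align*}
g^\xi(x):=g\big(\delta\lfloor x/\delta\rfloor+\xi\big),
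\end{align*}
where the integer part is taken in each coordinate. The mean of $\|g^\xi\|^2$ over $\xi$ equals $\|g\|^2$. The mean of $\|\psi_0^\xi-\psi_0\|^2$ is twice the squared distance from $\psi_0$ to its averages over the mesh cubes. The Poincar\'e constant of a cube of side $\delta$ is less than $\delta^2/4$ in every dimension, so this mean is at most $\frac12\delta^2\|\nabla\psi_0\|^2\leq\delta^2E_*$. By the triangle inequality in $L^2(\mathrm d\xi\dd x)$, there is a $\xi$ with
\begin{align*}
\|\tilde\psi^\xi-\psi_0\|\leq\eps/2.
\end{align*}

By \eqref{eq:herbst} and the third inequality in \eqref{eq:poincare}, every coordinate of $x$ has variance at most $C$ under $\psi^2$. By Chebyshev's inequality, there are cubes $\mc B_i\subset\R^\nu$ of side at most $C\sqrt d/\eps$, each a union of mesh cubes, such that $\mc B=\prod_i\mc B_i$ satisfies $\|(1-\one_{\mc B})\psi\|\leq\eps/8$. Then $\|(1-\one_{\mc B})\psi_0\|\leq\eps/4$, and
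\begin{align*}
\Psi:=\one_{\mc B}\,\tilde\psi^\xi\quad\text{satisfies}\quad\|\Psi-\psi_0\|\leq\eps.
\end{align*}
On $\mc B$, the function $\Psi$ depends on $x_i$ only through the mesh cube that contains $x_i$. We call this cube the label of the physical cell $(i,0)$. It takes at most $p\leq(C\sqrt d/(\eps\delta))^\nu$ values.

\textbf{III}. It remains to write $\Psi$ as a PEPS. We first work on the larger grid $\Lambda'=\{0,\ldots,2^{j_*}-1\}^D$. Each cell gets a \emph{home} in $\Lambda'$. A cell of level $0$ has its own site as home. A cell of level $j\geq1$ with corner $y$ has the home $y+2^{j-1}(1,\ldots,1)$, all of whose coordinates are odd multiples of $2^{j-1}$.

At the home of $c$ we evaluate the factor $f_c$. There we also sum over the label of $c$ if $c$ is hidden, or read it off from $x_i$ and multiply by $\one_{\mc B_i}(x_i)$ if $c=(i,0)$. Whenever $f_c$ depends on the label of another cell $c'$, we join the two homes by the lattice path that adjusts the coordinates one after another. Each edge of this path carries a copy of the label, and Kronecker symbols at the vertices force all copies to agree with it. The contraction of this network is $\Psi$.

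We claim that each edge $e$ lies on at most $C$ paths. The two cells of a path have bounded distance in $\mc G$. If one of them has level $j$, then the other has level within $C$ of $j$, and the path has length at most $C2^j$. So, for each $j$, at most $C$ paths through $e$ involve a cell of level $j$. Since $D\geq2$, we can fix a coordinate that is constant along $e$. For any path through $e$, the value of this coordinate equals the corresponding coordinate of one of the two homes. Either that home belongs to a cell of level $0$, or the value is an odd multiple of $2^{j-1}$, where $j$ is the level of the cell. The latter determines $j$ from $e$. This proves the claim.

Finally, we fold $\Lambda'$ onto $\Lambda$ by applying $s\mapsto\min\{s,2L-1-s\}$ in each coordinate. This map is the identity on $\Lambda$. It sends an edge to an edge or to a point, and each edge of $\Lambda$ has at most $2^D$ preimages. We merge the tensors that land on the same site, and the indices that land on the same edge. The result is a PEPS on $\Lambda$ of rank at most $\max\{r,p\}^C$, whose cores are nonnegative step functions with at most $p$ steps. This gives \eqref{eq:rank}. If all $U_i$ vanish, then $E_*\leq Cd$, which gives the last statement.
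\end{proof}

\section{Summary}\label{sec:summary}
We have shown that the ground states of the convex crystals in Assumption \ref{ass:op} have PEPS approximations of polynomial rank in every dimension $D\geq2$, whether or not there is a gap. Since the cores are step functions, the total number of parameters is polynomial as well.

\subsection*{Key Ingredients}
Theorem \ref{thm:criterion} turns information into rank. It needs neither a small parameter nor decay of correlations between cells. A logarithmic amount of conditional information per cell is enough, and the dimension of the cell variables plays no role.

Proposition \ref{prop:info} provides this bound on all scales. The difference of two coupled fields solves a parabolic equation, and so its energy in the interior of a region is controlled by block averages. By convexity, these averages fluctuate no more than in the harmonic crystal. In this sense, elliptic regularity of the path measure takes over the role that the gap and the Lieb--Robinson bound play in \cite{Hastings, Ali}.

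\subsection*{Assumptions on the Hamiltonian}
Convexity enters through \eqref{eq:lsi}, \eqref{eq:herbst} and \eqref{eq:cacc}. It excludes double-well potentials. The upper bound on the Hessian enters through \eqref{eq:cacc} and \eqref{eq:cs}. It excludes quartic bond potentials, although quartic one-site potentials are allowed in case (b). The condition $D\geq2$ is used twice: in Lemma \ref{lemma:poincare}, and in step III of the last proof, where different scales are routed along different lattice lines. We make no claim about chains.

\subsection*{Other Models}
Theorem \ref{thm:criterion} itself does not use convexity. For a double-well crystal at its critical point, it reduces approximability, up to the moment bounds used in step II of the last proof, to an estimate like Proposition \ref{prop:info} with a right side polynomial in $d$. We do not know how to prove such an estimate. Positivity of the path integral, on the other hand, is essential to our sampling argument. Fermionic problems, such as the electronic Schr\"odinger equation, are outside its scope.

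\subsection*{Computation}
The exponent in \eqref{eq:rank} is large, and we have not tried to optimize it. The proof does not show that the cores can be computed, or that the network can be contracted, in polynomial time. It shows that the PEPS format is rich enough for these eigenvalue problems.

\end{document}
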